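\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Reg}{\mathrm{Reg}_\epsilon}
\newcommand{\cA}{\mathcal{A}}

\title{Inventory Balancing with Online Learning:\\ A Short Primal Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform sells limited resources to customers whose types are chosen by an adversary and whose behavior has to be learned. The main theorem of Cheung, Ma, Simchi-Levi and Wang states that their IBOL algorithm earns an explicit fraction of the difference between a linear programming benchmark and the regret of its learning oracle. The known proof is a primal-dual analysis.

We prove the theorem with the same constant, for all capacities, perturbation parameters and oracles, from two inequalities that hold on every sample path. The first follows the value of the unserved part of the offline plan at the algorithm's current discounted rewards. The second comes from a two-term recurrence for those rewards, from which the constant can be read off. There is no dual program and no maximization over inventory levels, and the only analytic estimate is $e^x\ge 1+x$. The recurrence also gives a sharper constant for the same algorithm, which is exact when capacities are equal.
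\end{abstract}

\section{Introduction}

An advertising platform with budgeted advertisers, or a hotel with a fixed number of rooms, must serve each customer before it sees the next. Two things make this difficult. Stock sold now might have been put to better use later, and the platform may not know how a given customer will respond to a given offer.

\citet{CMSW22} showed that the two difficulties can be treated separately. Their algorithm, Inventory Balancing with Online Learning (IBOL), discounts the reward of each resource as its stock falls. It then passes the discounted rewards to a bandit algorithm that ignores inventory. Their main theorem turns any regret bound for the bandit algorithm into a guarantee for the allocation problem, and their performance guarantees for matching and recommendation are derived from it.

The proof of that theorem builds a random solution to a dual linear program (LP), and obtains the constant from a computation with exponentials. This suggests a question: \textit{Can the same guarantee be obtained by comparing the algorithm directly with the offline plan, one customer at a time?}

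\subsection{Description of Result and Contributions}

Resource $i$ has $b_i$ units, and IBOL has a parameter $\epsilon\in[0,1]$. Theorem~1 of \citet{CMSW22} states that
\begin{equation}\label{eq:intro}
\bE[\ALG]\ \ge\ f\cdot(\OPT-\Reg),
\qquad
f=\min_{i}\frac{1-e^{-(1+\epsilon)}}{(b_i+1+\epsilon)\,(1-e^{-(1+\epsilon)/b_i})}.
\end{equation}
Here $\ALG$ is the reward of IBOL, $\OPT$ is the value of an LP benchmark, and $\Reg$ is a relaxed regret of the bandit algorithm. We give a self-contained proof of~\eqref{eq:intro} that rests on two observations.

\textbf{A residual value in place of a dual solution.}
Take the part of the offline plan that serves customers $t,\ldots,T$, and value it at the algorithm's discounted rewards at time $t$. This number starts at $\OPT$ and ends at $0$. It falls for two reasons: a customer leaves, or a discounted reward drops. The first costs at most the best discounted reward available from that customer. The second costs at most $b_i$ times the drop for resource $i$.

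\textbf{A recurrence in place of a maximization.}
Let $q_i=e^{-(1+\epsilon)/b_i}$. The discounted reward of resource $i$ just before a sale, minus $q_i$ times its discounted reward just after, does not depend on the remaining stock. So all sales are handled by one line, and there is no worst inventory level to find.

\textbf{By-products.}
The proof also covers adaptively chosen contexts. One further averaging step gives a constant strictly larger than $f$ whenever all capacities are at least two. A two-resource example shows that the new constant is exact for equal capacities.

We do not revisit the regret bounds for particular oracles in \citet{CMSW22}, or their lower bound. Those are separate results, and the regret bounds can be substituted into~\eqref{eq:intro} as before.

\subsection{Roadmap}

Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:analysis} states the theorem, and Appendix~\ref{app:main} contains its entire proof. Section~\ref{sec:tight} treats the sharper constant, which the proof of the theorem does not use.

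\subsection{Literature Review}

The original proof is the only proof of the full theorem that we know. Table~\ref{tab:compare} compares it with ours.

\begin{table}[ht]
\centering
\caption{The ingredients of the two proofs of~\eqref{eq:intro}.}\label{tab:compare}
\smallskip
\begin{tabular}{|p{2.4cm}|p{6.4cm}|p{5.2cm}|}
\hline
 & \citet{CMSW22} & This paper\\
\hline
Bounding $\OPT$ & Form the dual LP, define a solution from the final inventories, check feasibility, apply weak duality & Follow the residual value of one primal solution\\
\hline
Randomness & Compute the conditional mean of each increment of the potential function & Work on one sample path and take an expectation at the end\\
\hline
The constant & Expand the exponentials, check a sign, maximize over the stock level, refactor & Read it from a recurrence in which the stock level cancels\\
\hline
\end{tabular}
\end{table}

\subsubsection{Competitive analysis.}
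Balancing goes back to \citet{KP00} and \citet{MSVV07}. Its primal-dual analysis is due to \citet{BJN07}, and \citet{GNR14} carried it over to stochastic customer choice. The closest predecessor of~\eqref{eq:intro} is Theorem~1(iii) of \citet{MSL20}, which obtains the constant $f$ for $\epsilon=0$ and known probabilities, again by a primal-dual argument. Short modern analyses of fractional balancing appear in \citet{HTW24} and \citet{NU26}. They also construct dual certificates, and they do not give the finite-capacity constant in~\eqref{eq:intro}.

Both of our observations have antecedents. \citet{BJN07} \emph{define} their prices by an affine update, and we use the fact that the prices of IBOL obey such an update exactly. The one-sale inequality~\eqref{eq:sale} that results is equivalent to the lemma on the perturbed potential function in \citet{CMSW22}. Only our derivation of it differs.

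\subsubsection{Primal arguments.}
Removing one arrival and revaluing the rest of the optimum is the idea behind the inductive proof by \citet{LLN06} that greedy allocation is a $2$-approximation for submodular bidders. More recently, \citet{FH26} amortize against the part of an offline matching still to come, in their work on free disposal. Our residual value is an argument of this type, and is the primal counterpart of the dual solution in \citet{CMSW22}. We do not claim the technique as new. Our contribution is that, together with the recurrence, it proves~\eqref{eq:intro} in a few lines and with no loss in the constant.

\subsubsection{Online learning.}
Learning enters~\eqref{eq:intro} only through $\Reg$, so no result on bandits is needed here. The same feature lets the theorem serve as a black box, as it does in \citet{ZQC24}.

\section{Model Formulation}\label{sec:model}

We use the model of \citet{CMSW22} and write $[n]=\{1,\ldots,n\}$. Resource $i\in[n]$ has an integer capacity $b_i\ge1$ and pays $r_i\in(0,1]$ per unit sold. There are finite sets of contexts and of actions, the latter denoted by $\cA$. Each context $x$ and action $a$ determine a distribution $\rho_{x,a}$ on $\{0,1\}^n$, whose $i$th coordinate has mean $p_{x,a,i}$. The coordinates may be correlated.

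\textbf{Dynamics.}
In period $t\in[T]$ the platform sees a context $x^t$, chooses an action $a^t$, and observes an outcome $y^t\in\{0,1\}^n$. Conditionally on everything up to and including the choice of $a^t$, the outcome has distribution $\rho_{x^t,a^t}$. The number of units of $i$ sold by the end of period $t$ is
\[
N_i^t=\min\{b_i,\ N_i^{t-1}+y_i^t\},\qquad N_i^0=0.
\]

\textbf{Model Uncertainty.}
The sequence $x^1,\ldots,x^T$ is arbitrary and fixed in advance. Neither this sequence nor the distributions $\rho_{x,a}$ are known to the platform.

\textbf{Objective.}
The platform's reward is $\ALG=\sum_i r_iN_i^T$, and it seeks to maximize $\bE[\ALG]$.

\section{Online Allocation Algorithm: IBOL}\label{sec:alg}

\textbf{Definition of Discounted Rewards.}
Fix $\epsilon\in[0,1]$. For $t=1,\ldots,T+1$, let
\begin{equation}\label{eq:discount}
r_i^t=r_i\left(1-\Psi\!\left(\frac{N_i^{t-1}}{b_i}\right)\right),
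\qquad\text{where}\quad
\Psi(x)=\frac{e^{(1+\epsilon)x}-1}{e^{1+\epsilon}-1}.
\end{equation}
Thus $r_i^1=r_i$, the sequence $r_i^t$ is nonnegative and nonincreasing in $t$, and it equals $0$ once resource $i$ is sold out.

In period $t$, IBOL plays the action chosen by an \emph{oracle}. This is any rule, possibly randomized, that depends on the history, on $x^t$ and on $(r_i^t)_{i\in[n]}$.

\textbf{Definition of $(1+\epsilon)$-Relaxed Regret.}
Let $R^t(a)=\sum_i r_i^t\,p_{x^t,a,i}$ be the expected discounted reward of action $a$, and let $a_*^t$ maximize it. The relaxed regret of the oracle is
\[
\Reg=\bE\left[\sum_{t=1}^T\Big(R^t(a_*^t)-(1+\epsilon)R^t(a^t)\Big)\right].
\]

\section{Analysis of the IBOL Algorithm}\label{sec:analysis}

\textbf{LP Benchmark.}
Let $\OPT$ be the optimal value of
\begin{align*}
\max_{s\ge0}\quad &\sum_{t\in[T]}\sum_{a\in\cA}s_{a,t}\sum_{i\in[n]}r_i\,p_{x^t,a,i}\\
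\text{s.t.}\quad &\sum_{t\in[T]}\sum_{a\in\cA}s_{a,t}\,p_{x^t,a,i}\le b_i &&\forall i\in[n],\\
&\sum_{a\in\cA}s_{a,t}\le1 &&\forall t\in[T].
\end{align*}
\citet{CMSW22} impose the last constraint with equality. Relaxing it keeps the LP feasible and can only raise $\OPT$, so the statement below implies theirs.

\textbf{Performance Guarantee.}

\begin{theorem}[\citealp{CMSW22}, Theorem~1]\label{thm:main}
For every $\epsilon\in[0,1]$ and every oracle, the reward of IBOL satisfies
\[
\bE[\ALG]\ \ge\ f\cdot(\OPT-\Reg),
\qquad\text{where}\quad
f=\min_{i\in[n]}\frac{1-e^{-(1+\epsilon)}}{(b_i+1+\epsilon)\,(1-e^{-(1+\epsilon)/b_i})}.
\]
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.

\textbf{Explanation of the Constant.}
The proof charges each sale of resource $i$ for two things. One is $b_i$ times the drop in the discounted reward, which covers the damage to the residual value. The other is $1+\epsilon$ times the discounted reward itself, which is the credit that the oracle receives in $\Reg$. The last unit's discounted reward drops all the way to zero, so its charge is $b_i+1+\epsilon$ times that reward, or
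\[
r_i\,(b_i+1+\epsilon)\big(1-\Psi(1-1/b_i)\big).
\]
The largest coefficient of $r_i$ here, over all resources, is exactly $1/f$. The recurrence bounds the charge of every sale by this same quantity.

\textbf{Adaptive Contexts.}
Inequality~\eqref{eq:path} in the proof holds for arbitrary sequences of contexts, actions and outcomes. Hence an adversary may choose $x^t$ after seeing periods $1,\ldots,t-1$. The theorem then holds with $\bE[\OPT]$ in place of $\OPT$, where the LP is formed from the realized contexts.

\section{Tightness of the Guarantee}\label{sec:tight}

Averaging the charges, rather than bounding each one, improves the constant. We state this for a family of discounts. Put $c=1+\epsilon$, choose $0<q_i\le b_i/(b_i+c)$, and define
\[
w_i(m)=\frac{1-q_i^{\,m}}{1-q_i^{\,b_i}}\quad(0\le m\le b_i),
\qquad
\kappa_i=1+\frac{c}{b_i}\sum_{m=1}^{b_i}w_i(m).
\]
Use $r_i^t=r_i\,w_i(b_i-N_i^{t-1})$ in place of~\eqref{eq:discount}, both in the algorithm and in $\Reg$. The choice $q_i=e^{-c/b_i}$ is allowed, and gives IBOL itself.

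\begin{theorem}\label{thm:sharp}
For every oracle, $\bE[\ALG]\ge(\OPT-\Reg)/\max_i\kappa_i$. If $n=2$, $b_1=b_2$ and $q_1=q_2$, then equality holds, with both sides positive, for some instance and some oracle that maximizes $R^t$ in every period.
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Appendix~\ref{app:sharp}. For IBOL, the new constant is at least $f$, and is strictly larger if every $b_i\ge2$. For the choice $q_i=b_i/(b_i+c)$, it equals
\begin{equation}\label{eq:geometric}
\min_{i\in[n]}\frac{1-(1+c/b_i)^{-b_i}}{c}.
\end{equation}
For example, let $\epsilon=0$ and let every capacity be $2$. Then $f\approx0.536$, the exact constant for IBOL is about $0.552$, and~\eqref{eq:geometric} equals $5/9\approx0.556$.

At $\epsilon=0$, expression~\eqref{eq:geometric} is not new. It is the optimal deterministic ratio for online $b$-matching, due to \citet{KP00} for equal capacities and to \citet{AS21} for unequal ones. \citet{Cho26} obtains it for reusable resources.

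\section{Conclusion}

The guarantee for IBOL follows from one telescoping sum and one recurrence. The sum uses only that discounted rewards are nonnegative and never rise, and the recurrence is the only place where the exponential form of $\Psi$ matters. To analyze another nonincreasing discount that starts at one and ends at zero, it is therefore enough to check the one-sale inequality.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $c=1+\epsilon$ and fix a sample path.

\textbf{The residual value.}
Let $s$ be an optimal solution of the LP, and let $z_i^t=\sum_a s_{a,t}\,p_{x^t,a,i}$ be the amount of resource $i$ that it uses in period $t$. Define
\[
V^t=\sum_i r_i^t\sum_{u=t}^T z_i^u,
\qquad\text{so that}\quad V^1=\OPT\quad\text{and}\quad V^{T+1}=0.
\]
Then
\begin{equation}\label{eq:residual}
V^t-V^{t+1}
=\sum_i r_i^tz_i^t+\sum_i(r_i^t-r_i^{t+1})\sum_{u>t}z_i^u
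\ \le\ R^t(a_*^t)+\sum_i b_i\,(r_i^t-r_i^{t+1}).
\end{equation}
Indeed, $\sum_i r_i^tz_i^t=\sum_a s_{a,t}R^t(a)\le R^t(a_*^t)$, while $r_i^t\ge r_i^{t+1}$ and $\sum_{u>t}z_i^u\le b_i$.

\textbf{The recurrence.}
We claim that, for all $i$ and $t$,
\begin{equation}\label{eq:sale}
b_i\,(r_i^t-r_i^{t+1})+c\,r_i^ty_i^t\ \le\ \frac{r_i}{f}\,(N_i^t-N_i^{t-1}).
\end{equation}
If no unit of $i$ is sold in period $t$, both sides are $0$, because $r_i^{t+1}=r_i^t$ and either $y_i^t=0$ or $r_i^t=0$.

Suppose that a unit is sold, so $y_i^t=1$. Drop the subscript $i$ and put $q=e^{-c/b}$. By~\eqref{eq:discount}, the discounted reward with $m$ units in stock is $r(1-q^m)/(1-q^b)$. Whatever $m$ is, $(1-q^m)-q(1-q^{m-1})=1-q$. Also $(b+c)q\le b$, since $e^{c/b}\ge1+c/b$. The left side of~\eqref{eq:sale} is therefore
\[
(b+c)\,r^t-b\,r^{t+1}\ \le\ (b+c)\,(r^t-q\,r^{t+1})\ =\ r\,\frac{(b+c)(1-q)}{1-q^b}\ \le\ \frac rf,
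\]
where the last step is the definition of $f$.

\textbf{The sum.}
Substitute~\eqref{eq:sale} into~\eqref{eq:residual} and sum over $t$:
\begin{equation}\label{eq:path}
\OPT\ \le\ \frac{\ALG}{f}+\sum_{t=1}^T\Big(R^t(a_*^t)-c\sum_i r_i^ty_i^t\Big).
\end{equation}
Given the history, $x^t$ and $a^t$, the sum $\sum_i r_i^ty_i^t$ has mean $R^t(a^t)$. Taking expectations gives $\OPT\le\bE[\ALG]/f+\Reg$, which is the theorem. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\textbf{The guarantee.}
Consider one resource and drop its subscript. When a unit is sold from a stock of $m$, the left side of~\eqref{eq:sale} equals $r\,g(m)$. Since $w(m)=w(1)+q\,w(m-1)$,
\begin{equation}\label{eq:g}
g(m)=(b+c)\,w(m)-b\,w(m-1)=(b+c)\,w(1)-\big[b-(b+c)q\big]\,w(m-1).
\end{equation}
The bracket is nonnegative and $w$ is increasing, so $g(b)\le g(b-1)\le\cdots\le g(1)$. Sales occur in the order $m=b,b-1,\ldots$, so the average of $g$ over the sales made, if there are any, is at most its average over all $b$ units. By telescoping the first expression in~\eqref{eq:g}, the latter is
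\[
\frac1b\sum_{m=1}^b g(m)=\frac1b\Big(b+c\sum_{m=1}^b w(m)\Big)=\kappa.
\]
Hence the left side of~\eqref{eq:sale}, summed over $t$, is at most $\kappa_ir_iN_i^T$. Inequality~\eqref{eq:residual} still holds for these discounts. Summing it gives~\eqref{eq:path} with $\max_i\kappa_i$ in place of $1/f$, and we take expectations as before.

Equation~\eqref{eq:g} also gives the comparisons stated after the theorem. If $q=e^{-c/b}$, the bracket is positive, so $\kappa\le g(1)\le1/f$, and the first inequality is strict when $b\ge2$. If $q=b/(b+c)$, the bracket vanishes, so $\kappa=g(1)=c/(1-q^b)$, which yields~\eqref{eq:geometric}.

\textbf{The example.}
Take two resources, each with capacity $b$ and reward $1$. Let there be two actions and $T=2b$ periods, with a different context in each period. Action~1 always has outcome $(1,0)$. Action~2 has outcome $(0,1)$ with probability $w(b-t+1)$ in periods $t\le b$ and with probability $0$ afterwards; otherwise its outcome is $(0,0)$. Put $S=\sum_{m=1}^b w(m)$, and note that $S\le b$.

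Let the oracle always play action~1, so that $\ALG=b$. Both actions have $R^t=w(b-t+1)$ for $t\le b$, and both have $R^t=0$ for $t>b$. The oracle thus maximizes $R^t$ in every period, and $\Reg=(1-c)S$. Playing action~2 in the first $b$ periods and action~1 in the rest is feasible for the LP, so $\OPT\ge S+b$. Therefore
\[
\OPT-\Reg\ \ge\ b+cS\ =\ \kappa\cdot\ALG,
\]
and the guarantee just proved forces equality. \qed

\end{document}
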